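# A Gaussian Process Plus a Dropout Network: Posteriors of Wide Deep ReLU Models on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Gal and Ghahramani (2015) read dropout as approximate inference in a deep Gaussian process. We find the asymptotic predictive distribution of that deep Gaussian process, and of the Bayesian neural network derived from it, at every fixed depth and in a regime where both can learn features. We assume ReLU units, standard normal priors and a Gaussian likelihood. The $N$ inputs are uniform on the sphere in dimension $Q\to\infty$, with $Q^{1+\delta}\le N\le Q^{1/\delta}$, and the width $K\ge\delta N^2/Q$ is polynomial in $Q$. The labels are arbitrary, with bounded mean square.

At a random test input, the posterior is then that of a *shallow* Gaussian process whose prior mean is a dropout network with *one* hidden layer. This network minimises the dropout objective with the Gaussian process's marginal covariance in place of the noise covariance, and the minimum gives the log evidence up to $o(N)$. Its retention probability is an explicit function of the model and the depth. The predictive variance comes from the Gaussian process and not from the dropout masks.

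## 1 Introduction

Deep Gaussian processes (Damianou and Lawrence, 2013) promise both learned features and Bayesian uncertainty. Gal and Ghahramani (2015) proposed that dropout (Srivastava et al., 2014) delivers these cheaply. They replace the covariance functions of a deep Gaussian process (GP) by Monte Carlo estimates, which turns it into a Bayesian neural network, and then fit a Bernoulli variational distribution. Neither step comes with an error bound, and the second has been much criticised (Hron et al., 2018; Foong et al., 2020). To judge either step one needs to know the posterior being approximated.

That posterior is best understood when it learns no features. With the data fixed and the width growing, deep networks and deep GPs reduce to a shallow GP (Neal, 1996; Lee et al., 2018; Matthews et al., 2018; Hron et al., 2020; Pleiss and Cunningham, 2021). Beyond this limit there are exact results for linear networks (Hanin and Zlokapa, 2023), large deviation principles at fixed sample size (Papagiannouli et al., 2026), and calculations from statistical physics (Li and Sompolinsky, 2021; Pacelli et al., 2023).

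Closest to our work is the physical picture in which a few units grow large and specialise (van Meegen and Sompolinsky, 2024). Rubin et al. (2025) give heuristic rules by which such units put a spike in the kernel and later layers pass it on. Their count of specialised units suggests the scale $\sqrt{KQ}$ that appears below. A recent theory for width proportional to sample size predicts a rescaled GP kernel plus a low-rank term, and lists deep networks as open (Two-Fluid, 2026).

We prove a result of this form at every fixed depth, with exact constants, for ReLU models on high-dimensional spheres with $K$ of order at least $N^2/Q$. It covers the Bayesian network and also the deep GP before the Monte Carlo step. In both, the correction to the shallow GP is given by a dropout network with a single hidden layer, but the two models require different retention probabilities. A deep GP with isotropic layers has the same infinite-width limit and needs no correction.

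Section 2 defines the models. Section 3 states the theorem and derives it from one proposition about the prior, which is proved in the appendix. Section 4 gives an explicit learning curve and returns to the interpretation of dropout.

## 2 Background

Throughout, $\sigma(t)=\max(t,0)$ acts entrywise, and $\phi_\omega(x)=\sigma(w^Tx+b)$ for $\omega=(w,b)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\circ$ for the Hadamard product and $\preceq$ for the positive semi-definite order. A function and its vector of values on the inputs share one symbol.

### 2.1 Dropout

A dropout network with one hidden layer and retention probability $p$ outputs
$$\widehat y(x)=K^{-1/2}\sum_{k=1}^K \mathtt z_k a_k\phi_{\omega_k}(x),\qquad \mathtt z_k\sim\text{Bernoulli}(p),$$
with independent masks for each data point. Inputs are not dropped. Its mean function is $g=\mathbb E\widehat y$. For a positive definite $N\times N$ matrix $\Sigma$, define
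$$\mathcal L_{\Sigma,p}=\tfrac12\mathbb E\,(y-\widehat y)^T\Sigma^{-1}(y-\widehat y)+\tfrac12\sum_k|\omega_k|^2+\tfrac p2\sum_ka_k^2. \tag{1}$$
With $\Sigma=\tau^{-1}I$ this is the objective of Gal and Ghahramani (2015, section 3.4), up to sign.

### 2.2 Deep Gaussian Processes

Let $H_0(x,x')=x^Tx'$. Given a covariance function $H_{\ell-1}$, draw independent $f_1,\dots,f_K\sim\text{GP}(0,H_{\ell-1})$ and write $\mathbf f=(f_k)_k$. With $w$, $b$ and $b_k$ standard normal, the next covariance function is one of
$$H_\ell(x,x')=\frac1K\sum_k\sigma(f_k(x)+b_k)\,\sigma(f_k(x')+b_k),\tag{2}$$
$$H_\ell(x,x')=\frac1K\sum_k\mathbb E_b\,\sigma(f_k(x)+b)\,\sigma(f_k(x')+b),\tag{3}$$
$$H_\ell(x,x')=\mathbb E_{w,b}\,\sigma\big(w^T\mathbf f(x)/\sqrt K+b\big)\,\sigma\big(w^T\mathbf f(x')/\sqrt K+b\big).\tag{4}$$
The output is $f\sim\text{GP}(0,H_L)$, observed with Gaussian noise of precision $\tau$. We study three models.

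- The **network** uses (2) for $\ell=1,\dots,L$. It is the usual Bayesian neural network with $L$ hidden layers.
- The **additive deep GP** starts from $H_1(x,x')=\mathbb E_\omega\phi_\omega(x)\phi_\omega(x')$ and uses (3) for $2\le\ell\le L$. This is the deep GP of Gal and Ghahramani (2015, section 4.5). Their Monte Carlo step turns it into the network.
- The **isotropic deep GP** starts from the same $H_1$ and uses (4). It repeats the first covariance function in every layer, an alternative that they mention.

For the two deep GPs we take $L\ge2$.

### 2.3 The Infinite-Width Limit

For standard normals with correlation $\rho$, the expected product of their ReLUs is (Cho and Saul, 2009)
$$\vartheta(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{2\pi}=\sum_{j\ge0}\vartheta_j\rho^j .$$
The $\vartheta_j$ are non-negative, and infinitely many are positive. Put
$$\kappa_1(t)=1+t,\qquad\kappa_{\ell+1}=1+2\vartheta(\kappa_\ell/2),\qquad k=\kappa_{L+1}-1 .$$
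On the unit sphere, all three models have the infinite-width covariance $k(x^Tx')$. Define
$$\rho_\ell=\kappa_\ell(0)/2,\qquad\chi_\ell=\vartheta'(\rho_\ell)=\frac{\pi-\arccos\rho_\ell}{2\pi}.$$
In that limit, $\chi_\ell$ is the probability that a unit of layer $\ell$ is active on both of two orthogonal inputs. We have $\rho_1=\frac12$ and $(1+\rho_\ell)/2\le\rho_{\ell+1}<1$, so $\frac13=\chi_1<\chi_2<\cdots$.

The Taylor coefficients $\kappa_{\ell,j}$ of $\kappa_\ell$ are non-negative and sum to 2, and $\kappa_{\ell,1}=\prod_{j<\ell}\chi_j$. The coefficients of $k$ are all positive and sum to 1.

## 3 The Posterior as a Gaussian Process Plus a Dropout Network

Fix $L$, $\tau>0$ and $\delta\in(0,1)$. Let $Q\to\infty$ with
$$Q^{1+\delta}\le N\le Q^{1/\delta},\qquad \delta N^2/Q\le K\le Q^{3/\delta}.\tag{5}$$
In particular $N/K=O(Q^{-\delta})$. The training inputs are independent and uniform on the unit sphere of $\mathbb R^Q$. The labels may depend on them in any way, provided that $|y|^2\le N/\delta$ with probability tending to one. Write
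$$\Sigma=[k(x_i^Tx_j)]_{i,j\le N}+\tau^{-1}I,\qquad k_x=[k(x^Tx_i)]_{i\le N}.$$

**Theorem 1.** *Under these assumptions, set*
$$p=\frac{\chi_1\cdots\chi_L}{\chi_1}\ \text{ for the network},\qquad p=\frac{\chi_1\cdots\chi_L}{\chi_2}\ \text{ for the additive deep GP}.$$
*Let $\mathcal L^*$ be the minimum of $\mathcal L_{\Sigma,p}$. Let $g$ be the mean function of any dropout network, chosen from the training data, with objective at most $\mathcal L^*+o(N)$. For the isotropic deep GP set instead $p=0$, $g=0$ and $\mathcal L^*=\frac12y^T\Sigma^{-1}y$. Then the following hold in probability.*

*(i) The evidence $Z$ of the model satisfies*
$$-\log Z=\tfrac12\log\det(2\pi\Sigma)+\mathcal L^*+o(N).$$

*(ii) At an independent uniform test input $x$, the Wasserstein-1 distance between the posterior law of $f(x)$ and $\mathcal N(\mu(x),v(x))$ tends to zero, where*
$$\mu(x)=g(x)+k_x^T\Sigma^{-1}(y-g),\qquad v(x)=1-k_x^T\Sigma^{-1}k_x .$$

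### 3.1 The Covariance Under the Prior

Append $N$ independent test inputs, so that there are $n=2N$ inputs, forming the rows of $X$. Coefficient vectors on the training set are padded with zeros. We condition on the event of Proposition 2 (appendix A), whose probability tends to one, and on labels with $|y|^2\le N/\delta$.

Let $R=[k(x_i^Tx_j)]_{i,j\le n}$. Appendix A shows that $R\succeq cI$, and that $\beta^TR\beta\le C(N/Q)|\beta|^2$ for $\beta\perp\mathbf 1$. Define
$$\|S\|_R=\|R^{-1/2}SR^{-1/2}\|,\qquad |u|_R^2=u^TR^{-1}u,\qquad \mathbb B=\{\beta:\beta^TR\beta\le1\},\qquad \|\alpha\|_*=\sup_{|\omega|\le1}|\alpha^T\phi_\omega| .$$
We write $o_R(1)$ for a matrix whose norm $\|\cdot\|_R$ is $o(1)$. For $\epsilon\le1$, any subset of $\mathbb B$ contains an $\epsilon$-net of size at most $(3/\epsilon)^n$, in the norm with unit ball $\mathbb B$. Constants $c,C$ and error terms in a conclusion are uniform given those in its hypotheses.

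The likelihood can reweight the prior by at most $e^{O(N)}$, so we must describe the prior down to such probabilities.

**Proposition 1.** *Fix $A>0$ and let $S=H_L-R$. For large $Q$ there is an event $\mathcal E$ of the hidden layers, with prior probability at least $1-e^{-AN}$, such that:*

*(a) On $\mathcal E$, $S=P+o_R(1)$ for some $P\succeq0$ with $\|P\|_R=O(1)$ and $\operatorname{tr}P=O(\log Q)$. If $p=0$ we can take $P=0$.*

*(b) If $\alpha^TR\alpha=O(N)$ and $p\|\alpha\|_*^2\le K$, then $\mathbb E[1_{\mathcal E}\,e^{\alpha^TS\alpha/2}]\le e^{o(N)}$.*

*(c) Let $M=\lceil\log Q\rceil$, let $\omega_1,\dots,\omega_M$ be unit vectors, and let $0\le D\le AN$. With prior probability at least $e^{-D/2-o(N)}$, the event $\mathcal E$ holds and*
$$S=\frac{pD}{KM}\sum_{j\le M}\phi_{\omega_j}\phi_{\omega_j}^T+o_R(1).$$

### 3.2 Optimising the Dropout Objective

Suppose $p>0$. We use the familiar convex form of weight decay (Neyshabur et al., 2015; Bach, 2017). For a finite expansion $g=\sum_jc_j\phi_{\omega_j}$, let $\|g\|_1=\sum_j|c_j||\omega_j|$ and
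$$J(g)=\tfrac12(y-g)^T\Sigma^{-1}(y-g)+\sqrt{K/p}\,\|g\|_1,\qquad\alpha_g=\Sigma^{-1}(y-g).$$
A minimiser $g^*$ exists by compactness and Carathéodory's theorem. Write $J^*=J(g^*)$, $B=\|g^*\|_1$ and $\alpha^*=\alpha_{g^*}$.

The optimality conditions are $\|\alpha^*\|_*\le\sqrt{K/p}$ and $\alpha^{*T}g^*=B\sqrt{K/p}$. They give
$$J^*=\alpha^{*T}y-\tfrac12\alpha^{*T}\Sigma\alpha^*,\qquad J(g)\ge J^*+\tfrac12(\alpha_g-\alpha^*)^T\Sigma(\alpha_g-\alpha^*).\tag{6}$$
Since $J^*\le J(0)\le\tau N/2\delta$, we have $\alpha^{*T}\Sigma\alpha^*=O(N)$ and $B^2=O(N^2/K)=O(Q)$.

The penalty in (1) is at least $\sqrt p\sum_k|a_k||\omega_k|=\sqrt{K/p}\,\|g\|_1$. By Jensen's inequality, $\mathcal L_{\Sigma,p}\ge J(g)$.

Conversely, write $g^*=B\,\mathbb E[\pm\phi_\omega]$ for a random sign and a random unit vector $\omega$, and draw $K$ units independently from this law. Scale each so that $|\omega_k|=\sqrt p|a_k|$ and $pK^{-1/2}|a_k||\omega_k|=B/K$. The penalty is then $B\sqrt{K/p}$. Over the draw and the masks, each output has mean $g^*(x_i)$ and variance $O(B^2/K)=o(1)$.

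Therefore $\mathcal L^*=J^*+o(N)$, and the function $g$ of the theorem satisfies
$$\|g\|_1=O(\sqrt Q),\qquad(\alpha_g-\alpha^*)^T\Sigma(\alpha_g-\alpha^*)=o(N).\tag{7}$$
When $p=0$, take $g^*=0$, $B=0$ and $J^*=\mathcal L^*$. Then (7) and the identity in (6) still hold.

### 3.3 Evaluating the Log Evidence

Let $\widehat\Sigma$ be the training block of $H_L+\tau^{-1}I$, so that $Z=\mathbb E\,\mathcal N(y;0,\widehat\Sigma)$. On $\mathcal E$, Proposition 1(a) gives
$$\widehat\Sigma\succeq(1-o(1))\Sigma,\qquad\log\det\widehat\Sigma=\log\det\Sigma+o(N).$$
Also $\log\det\Sigma\le N\log(1+\tau^{-1})$ and $y^T\widehat\Sigma^{-1}y\le\tau N/\delta$, and the likelihood never exceeds $(\tau/2\pi)^{N/2}$. The posterior therefore has density at most $e^{C_0N}$ with respect to the prior, where $C_0=C_0(\tau,\delta)$. Fix $A>\max(2C_0,\tau/\delta)$. Then $\mathcal E^c$ has exponentially small posterior probability.

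*Upper bound.* Put $\widehat\alpha=\widehat\Sigma^{-1}y$. Completing the square and using (6),
$$\tfrac12y^T\widehat\Sigma^{-1}y=J^*-\tfrac12\alpha^{*T}S\alpha^*+\tfrac12(\widehat\alpha-\alpha^*)^T\widehat\Sigma(\widehat\alpha-\alpha^*).\tag{8}$$
Proposition 1(b) now gives $Z\le\det(2\pi\Sigma)^{-1/2}e^{-J^*+o(N)}$.

*Lower bound.* If $B=0$, the matching bound follows from $\widehat\Sigma\succeq(1-o(1))\Sigma$. Otherwise draw $M$ units as in section 3.2 and form $g_M=\frac BM\sum_j\pm\phi_{\omega_j}$.

Each $\phi_{\omega_j}$ is the constant $\sigma(b_j)\le1$ plus a vector of squared length at most $\|X\|^2=O(N/Q)$. Moreover $\mathbf 1^T\Sigma^{-1}\mathbf 1\le1/k(0)$. So for some draw,
$$(g_M-g^*)^T\Sigma^{-1}(g_M-g^*)=O\big(B^2N/(QM)\big)=o(N).$$

Apply Proposition 1(c) with $D=B\sqrt{K/p}\le J^*$. The matrix there is $WW^T$, where $W$ has columns $\sqrt{pD/(KM)}\,\phi_{\omega_j}$. We have $g_M=W\theta$ with $|\theta|^2=B^2K/(pD)=D$. On the training block,
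$$\tfrac12y^T(\Sigma+WW^T)^{-1}y\le\tfrac12(y-W\theta)^T\Sigma^{-1}(y-W\theta)+\tfrac12|\theta|^2=J^*-D/2+o(N).$$
Multiplying the resulting likelihood by the probability $e^{-D/2-o(N)}$ proves part (i).

Comparing (8) with the lower bound also shows that, for each $\epsilon>0$,
$$(\widehat\alpha-\alpha^*)^T\Sigma(\widehat\alpha-\alpha^*)\le\epsilon^2N\tag{9}$$
except with exponentially small posterior probability.

### 3.4 Predictive Mean

Given the hidden layers and the data, $f$ is Gaussian with mean $H_L\widehat\alpha$. Its difference from $\mu$ is
$$u=S\widehat\alpha-g+R(\widehat\alpha-\alpha_g).$$
On the training set $u=\tau^{-1}(\alpha_g-\widehat\alpha)$. By (7) and (9), the training average of $|u_i|$ is at most $C\epsilon$. To carry this to the test set, we show that $u$ lies in a small class of functions.

Fix a large $t$, and let $\mathbb B_t=\{\beta\in\mathbb B:t\sqrt N\|\beta\|_*\le\sqrt K\}$. For $\beta\in\mathbb B_t$, Proposition 1(b) with $\alpha=t\sqrt N\beta$ gives the prior bound
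$$\Pr(\mathcal E,\ \beta^TS\beta>\epsilon^2)\le e^{-t^2\epsilon^2N/2+o(N)}.$$
For large enough $t=t(\epsilon)$, a union bound over an $\epsilon^2$-net of $\mathbb B_t$ totals at most $e^{-AN}$. So, except with exponentially small posterior probability, $\beta^TS\beta\le C\epsilon^2$ on all of $\mathbb B_t$.

Recall that $S=P+o_R(1)$ with $P\succeq0$, and that $\widehat\alpha^TR\widehat\alpha=O(N)$. By Cauchy–Schwarz, $|\beta^TS\widehat\alpha|\le C\epsilon\sqrt N$ on $\mathbb B_t$. On the rest of $\mathbb B$,
$$|\beta^TS\widehat\alpha|\le C\sqrt N\le Ct\,(N/\sqrt K)\,\|\beta\|_*\le C't\sqrt Q\,\|\beta\|_* .$$
By convex separation, $S\widehat\alpha$ is the sum of an expansion with $\|\cdot\|_1\le Ct\sqrt Q$ and a vector with $|\cdot|_R\le C\epsilon\sqrt N$. By (7) and (9), so is $u$.

A vector with $|\cdot|_R\le C\epsilon\sqrt N$ extends to a function whose norm in the reproducing kernel Hilbert space of $k$ obeys the same bound. Thus $u$ belongs to a fixed class of functions with Rademacher complexity at most $Ct\sqrt{Q/N}+C\epsilon$.

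Let $Y_\epsilon$ be the largest gap, over this class, between the test and training averages of $|u_i|$. Symmetrisation and contraction give $\mathbb EY_\epsilon\le C\epsilon+o(1)$, where the expectation is over the unconditioned inputs. The test average of $|u_i|$ is at most $C\epsilon+Y_\epsilon$.

### 3.5 Predictive Variance

For a test index $i$,
$$v_i=\min_\beta\ (e_i-\beta)^TR(e_i-\beta)+\tau^{-1}|\beta|^2,$$
where $\beta$ is supported on the training set. The conditional variance $\widehat v_i$ is the same minimum with $H_L$ in place of $R$. Let $\Theta$ have as columns the vectors $\theta_i=e_i-\beta_i$ that are optimal for $R$. On $\mathcal E$,
$$v_i-o(1)\le\widehat v_i\le v_i+o(1)+\theta_i^TP\theta_i .$$

The posterior covariance of the shallow GP on the test set dominates $\Theta^TR\Theta\succeq c\,\Theta^T\Theta$. It is in turn dominated by the error covariance of predicting the training average everywhere. The latter has norm $O(N/Q)$, because its coefficient vectors are orthogonal to $\mathbf 1$. Hence
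$$\sum_i\theta_i^TP\theta_i\le\|\Theta\|^2\operatorname{tr}P=o(N).$$

The Wasserstein-1 distance between the conditional law of $f(x_i)$ and $\mathcal N(\mu_i,v_i)$ is at most $|u_i|+|\widehat v_i-v_i|^{1/2}$. This distance is convex under mixing over the hidden layers.

The exponentially unlikely events contribute $o(1)$. Indeed, $\mu_i$ is polynomially bounded, and conditioning layer by layer gives $(\mathbb Ef(x_i)^{2N})^{1/N}=O(N^{L+1})$ under the prior. The density bound $e^{C_0N}$ turns this into the same bound on the posterior second moment.

Since $\epsilon$ is arbitrary, the test average of the Wasserstein distances tends to zero in probability. The test inputs are exchangeable, so part (ii) follows. ∎

## 4 Insights and Applications

### 4.1 An Exact Learning Curve

For a single ReLU target, the predictor in Theorem 1 can be found in closed form. The proof is in appendix F.

**Corollary 1.** *In the setting of Theorem 1, suppose also that $N\le Q^{2-\delta}$. Let $y_i=\sigma(\zeta(x_i))$, where $\zeta(x)=\sqrt Q\,u_0^Tx$ for a fixed unit vector $u_0$. Put*
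$$\nu=\tau^{-1}+1-k(0)-k'(0),\qquad N_c=\frac{4\nu}{1-2/\pi}\sqrt{\frac{KQ}p},$$
*with $N_c=\infty$ if $p=0$. Up to an error that tends to zero in probability, the posterior mean at a uniform test input is*
$$\frac\zeta2+\frac1{\sqrt{2\pi}}+\Big(1-\frac{N_c}N\Big)_+\Big(\frac{|\zeta|}2-\frac1{\sqrt{2\pi}}\Big).$$

The shallow GP learns only the affine part. The network and the additive deep GP begin to learn the rest at $N=N_c$, although their width is far larger than the sample size.

With $L=2$, the additive deep GP has $p=1/3$ and the network has $p=\chi_2\approx0.399$. The Monte Carlo step therefore changes the predictions at leading order.

### 4.2 Dropout as a Bayesian Approximation

In the setting of Theorem 1, part of the Bayesian reading of dropout is exact. At the stated $p$, the penalty in (1), including its dependence on $K$, is the prior cost of the learned features. Note that $p$ acts only through the factor $\sqrt{K/p}$, so a deterministic network with rescaled weight decay would serve equally well. Besides replacing $\tau^{-1}I$ by $\Sigma$, two things have to change.

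First, the dropout network should be shallow even when the model is deep. Consider the original objective with $L$ hidden layers and fixed positive retention probabilities. Comparison with zero weights shows that each weight matrix of a minimiser has norm $O(\sqrt N)$. Its mean function is thus $O(N^{(L+1)/2}K^{-L/2})$-Lipschitz. By the Poincaré inequality on the sphere, its variance over inputs is $O((N/K)^{L-1})$. For $L\ge2$ it is asymptotically constant, unlike the posterior mean in Corollary 1.

Second, the uncertainty should be read from the GP. The mask variance adds $\frac12\sum_i(\Sigma^{-1})_{ii}\operatorname{Var}\widehat y(x_i)$ to (1), and $(\Sigma^{-1})_{ii}\ge1/(1+\tau^{-1})$. By section 3.2, its average over the training set vanishes for every network allowed in Theorem 1. The test variance $v$ stays bounded away from zero, since $R\succeq cI$.

## 5 Conclusions

For ReLU models of any fixed depth, with spherical inputs and the scaling (5), we have found the log evidence and the marginal predictive distribution of a Bayesian network and of two deep GPs. Wherever features are learned, one hidden layer describes them, and depth sets their cost.

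The results are asymptotic and give no rates. They concern near-minimisers of (1) and do not show that gradient descent finds one. Other non-linearities, classification, and widths between $N$ and $N^2/Q$ are not covered.

## A Tools and Properties of the Inputs

Besides textbook concentration inequalities we use the following results, in which $z$ is a standard normal vector.

- **Gaussian isoperimetry.** The distance from $z$ to a set of measure at least $\frac12$ exceeds $t$ with probability at most $e^{-t^2/2}$.
- **Pisier (1986).** $\|F(z)-\mathbb EF(z)\|_{L^q}\le C\sqrt q\,\|\nabla F(z)\|_{L^q}$ for $q\ge2$.
- **The dual transport inequality** (Talagrand, 1996; Bobkov and Götze, 1999). $\log\mathbb Ee^{F(z)}\le\mathbb E\sup_{z'}\{F(z')-\frac12|z'-z|^2\}$.
- **Rudelson (1999), after symmetrisation.** For independent $v_k\in\mathbb R^n$, put $V=\sum_kv_kv_k^T$ and $m=\log n\cdot\mathbb E\max_k|v_k|^2$. Then $\mathbb E\|V-\mathbb EV\|\le C(\sqrt{m\|\mathbb EV\|}+m)$.
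- **Douglas (1966).** If $B_0B_0^T\preceq B_1B_1^T+B_2B_2^T$, then $B_0=B_1Y_1+B_2Y_2$ with $\|Y_1\|,\|Y_2\|\le1$.
- **Powers and Størmer (1970).** For $B_1,B_2\succeq0$, the quantity $\|B_1^{1/2}-B_2^{1/2}\|_F^2$ is at most the nuclear norm of $B_1-B_2$.

Put $T=XX^T$, $U=\mathbf 1\mathbf 1^T$, $\Pi=I-U/n$ and $\iota=Q^{-1/2}\log Q$. Let $\mathcal D$ consist of the constant 1 and the functions
$$\psi_{u,b}(x)=\sigma(\sqrt Q\,u^Tx+b)-\sigma(b),\qquad|u|\le1,\ b\in\mathbb R.$$

**Proposition 2.** *With probability tending to one, the following hold.*

*(D1) $|T_{ij}|\le\iota$ for $i\ne j$, and $|X^T\mathbf 1|^2\le n\log Q$.*

*(D2) For every set $\mathcal I$ of rows, $\|X_{\mathcal I}\|^2\le C(1+\sqrt{n|\mathcal I|}/Q)$.*

*(D3) The matrices $T^{\circ2}-U/Q$ and $T^{\circ j}$, $j\ge3$, are positive semi-definite with norm $o(N/Q)$, uniformly in $j$.*

*(D4) Uniformly over $\psi,\psi'\in\mathcal D$, the training and test averages of $\psi\psi'$ are within $o(1)$ of its expectation under $x\sim\mathcal N(0,I/Q)$.*

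*Proof.* Write $x_i=\gamma_i/|\gamma_i|$ with $\gamma_i$ standard normal. With high probability $|\gamma_i|=(1+o(1))\sqrt Q$ for all $i$. (D1) follows from a union bound and Markov's inequality.

For (D2), a Gaussian $m\times Q$ matrix has norm above $\sqrt m+\sqrt Q+t$ with probability at most $e^{-t^2/2}$. Take a union bound, using $\log\binom nm\le2\sqrt{nm}$.

For (D3), $T^{\circ2}-U/Q$ is the Gram matrix of the independent vectors $x_ix_i^T-I/Q$. These have length at most 1 and covariance of norm at most $2/Q^2$. The matrix Chernoff bound gives expected norm $O(n/Q^2+\log Q)$. For $j\ge3$, row sums give $\|T^{\circ j}\|\le1+n\iota^3$.

For (D4), replacing $\sqrt Qx_i$ by $\gamma_i$ and clipping $b$ to $[-Q,Q]$ changes the averages and expectations by $o(1)$. The empirical norm of $\psi\pm\psi'$ is then $2N^{-1/2}$-Lipschitz in $(\gamma_i)$. It is within $\epsilon$ of the population norm except with probability $2e^{-c\epsilon^2N}$. An $\epsilon$-net of the parameters has $e^{O(Q)}$ points, and the norms are $O(1)$-Lipschitz in the parameters. Polarisation finishes the proof. ∎

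We record some consequences. Fix an integer $r$ with $n\iota^r\to0$. Then $\|T^{\circ j}-I\|=o(1)$ uniformly in $j\ge r$. Since all coefficients of $k$ are positive,
$$I\preceq CR,\qquad T^{\circ j}\preceq CR\ \text{ for all }j\ge0,\qquad R\circ R\preceq CR .$$
Now $\|S\|_R\le1$ exactly when $\begin{pmatrix}R&S\\S^T&R\end{pmatrix}\succeq0$. The Schur product theorem therefore gives
$$\|S\circ S'\|_R\le C\|S\|_R\|S'\|_R,\qquad|u\circ u'|_R\le C|u|_R|u'|_R.\tag{10}$$
Also $\max_i|u_i|\le|u|_R\le C|u|$, $\ |\mathbf 1|_R\le C$ and $\|S\|_R\le C\|S\|$.

Call $u$ *flat at $t$* if $|u-t\mathbf 1|_R=o(1)$. By (10), products of flat vectors are flat, and $|u^{\circ j}|_R\le C(|t|+o(1))^j$ uniformly in $j$. If $F$ is holomorphic and bounded by 1 on a fixed disc about $t$, its Taylor series shows that $F(u)$ is flat at $F(t)$, uniformly in $F$.

Finally let $\bar G_\ell=\kappa_\ell(T)$, entrywise. By (D1)–(D3),
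$$\|\Pi\bar G_\ell\Pi-\kappa_{\ell,1}T\|=o(N/Q),\qquad\|\Pi R\Pi\|=O(N/Q).\tag{11}$$

## B Passing a Spike Through a Layer

A *spike* is a matrix $P\succeq0$ with
$$\|P\|_R=O(1),\qquad\operatorname{tr}P=O(\log Q),\qquad\max_iP_{ii}=O(Q^{-\delta/2}).$$
Call $G\succeq0$ *$\ell$-regular* if its diagonal is flat at 2 and $G=\bar G_\ell+P+o_R(1)$ for a spike $P$.

For $h\sim\mathcal N(0,G)$, put $\mathcal T(G)=\mathbb E\,\sigma(h)\sigma(h)^T$. We separate the common mode of $h$ by writing
$$h=\xi\mathbf c+\Lambda z,\qquad\mathbf c=\frac{G\mathbf 1}{\sqrt{\mathbf 1^TG\mathbf 1}},\qquad G'=G-\mathbf c\mathbf c^T,\qquad\Lambda=G'^{1/2}.$$
Here $\xi\in\mathbb R$ and $z\in\mathbb R^n$ are independent and standard normal. Let $\sigma_0=1_{(0,\infty)}$, $\sigma_1=\sigma$ and $\sigma_2=\sigma^2$, and put $M_i(\xi)=\mathbb E[\sigma_i(h)\sigma_i(h)^T\mid\xi]$.

**Proposition 3.** *Let $G$ be $\ell$-regular with spike $P$. Then:*

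*(a) $\mathbf c$ is flat at $\sqrt{2\rho_\ell}$, the diagonal of $G'$ is flat at $2-2\rho_\ell$, and $\|G'-\kappa_{\ell,1}T\|=o(N/Q)$.*

*(b) $\|M_i(\xi)\|_R\le C(1+|\xi|)^{2i}$ for all $\xi$ and $i=0,1,2$.*

*(c) The variables $(\beta^T\sigma(h))^2$ are uniformly integrable over $\beta\in\mathbb B$ and large $Q$.*

*(d) $\mathcal T(G)=\mathcal T(\bar G_\ell)+\chi_\ell P+o_R(1)$.*

*Proof.* (a) Put $e=\mathbf 1/n$ and $B_0=\bar G_\ell-2\rho_\ell U+P\succeq0$. Then $e^TRe\le1$, and (D1) gives $|B_0e|_R^2\le\|B_0\|_R\,e^TB_0e=o(1)$. So $Ge$ is flat at $2\rho_\ell$. This gives both flatness claims, and also
$$G'=\bar G_\ell-2\rho_\ell U+P+o_R(1).\tag{12}$$
Since $G'\mathbf 1=0$, we have $G'=\Pi G'\Pi$. The last claim follows from (11).

(b) We have $G'\preceq C\,\Pi R\Pi$. The matrix $\Pi R\Pi$ has diagonal entries $O(1)$ and off-diagonal entries $O(\iota)$, so $G'^{\circ r}\preceq CI$. Let $\Gamma'$ be the correlation matrix of $G'$. Taking Schur products with further copies of $\Gamma'$, and using (10) for small powers, we obtain
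$$\Gamma'^{\circ j}\preceq CI\quad(j\ge r),\qquad\|\Gamma'^{\circ j}\|_R\le C\quad(j<r).\tag{13}$$

Let $d'=\sqrt{\operatorname{diag}G'}$ and $u=\mathbf c/d'$, which is flat at some $\bar u>0$. Let $b_{ij}(t)$ be the $j$th normalised Hermite coefficient of $\sigma_i(t+\cdot)$. Then
$$M_i(\xi)=(d'd'^T)^{\circ i}\circ\sum_j b_{ij}(\xi u)\,b_{ij}(\xi u)^T\circ\Gamma'^{\circ j}.$$
By (13) and Parseval's identity, the terms with $j\ge r$ sum to at most $C(1+|\xi|)^{2i}I$.

For $j<r$, the function $b_{ij}=b_{i0}^{(j)}/\sqrt{j!}$ is a polynomial of degree at most $i$ times the normal distribution function, plus a polynomial times the normal density. On the sectors $|\arg(\pm t)|\le\pi/6$, the distribution function is bounded and the density is $O(e^{-|t|^2/4})$. So $t\mapsto b_{ij}(\xi t)$ is bounded by $C(1+|\xi|)^i$ on the disc $|t-\bar u|\le\bar u/2$. Hence $|b_{ij}(\xi u)|_R\le C(1+|\xi|)^i$, and (10) finishes the bound.

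(c) Let $d=\sqrt{\operatorname{diag}G}$, and let $\Gamma$ be the correlation matrix of $G$. Then $\Gamma=aa^T+a'a'^T\circ\Gamma'$, where $a=\mathbf c/d$ and $a'=d'/d$ are flat and $a_i^2+a_i'^2=1$.

Expand $\Gamma^{\circ j}$ binomially. By (13), the terms with at least $r$ factors $\Gamma'$ sum to at most $CI$. A term with $m<r$ such factors has $R$-norm at most $C\binom jm(\rho_\ell+o(1))^{j-m}$. Therefore
$$\sup_j\|\Gamma^{\circ j}\|_R\le C.\tag{14}$$

The component of $\beta^T\sigma(h)$ in the $j$th Gaussian chaos has second moment $\vartheta_j\,\beta^T(dd^T\circ\Gamma^{\circ j})\beta\le C\vartheta_j$. The tail of this expansion is uniformly small in $L^2$. Each finite part is bounded in $L^4$ by hypercontractivity. This proves (c).

(d) By (10), $\Gamma=\frac12\bar G_\ell+\frac12P+o_R(1)$. The matrix $P\circ P\succeq0$ has trace $o(1)$. Also
$$\|(\tfrac12\bar G_\ell-\rho_\ell U)\circ P\|_F^2\le\sum_iP_{ii}^2+\iota^2(\operatorname{tr}P)^2=o(1).$$
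By induction, for each fixed $j$,
$$\Gamma^{\circ j}=(\tfrac12\bar G_\ell)^{\circ j}+\tfrac12j\rho_\ell^{j-1}P+o_R(1).$$
All three matrices are bounded in $R$-norm uniformly in $j$, the first by (14). Substitute into $\mathcal T(G)=dd^T\circ\sum_j\vartheta_j\Gamma^{\circ j}$ and use dominated convergence. Since $dd^T=2U+o_R(1)$, the coefficient of $P$ is $\vartheta'(\rho_\ell)=\chi_\ell$. ∎

## C Rare Fluctuations of a Layer

Let $G=U+H_{\ell-1}$ and $\Delta=H_\ell-\mathcal T(G)$, and condition on $H_{\ell-1}$. We say that an estimate holds *overwhelmingly* if, for each $A$, it holds with probability at least $1-e^{-AN}$ for large $Q$. Its constants and error terms may depend on $A$.

**Proposition 4.** *Let $G$ be $\ell$-regular. For a layer of type (2) or (3), $\mathbb E\|\Delta\|_R=o(1)$. Overwhelmingly, $\Delta$ is a spike plus $o_R(1)$, and its diagonal is flat at 0. For a layer of type (4), overwhelmingly $\Delta=o_R(1)$, with diagonal flat at 0.*

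*Proof.* Consider type (2) first. Then $H_\ell=\Phi\Phi^T$, where $\Phi$ has independent columns $K^{-1/2}\sigma(h_k)$ and $h_k=\xi_k\mathbf c+\Lambda z_k$. Rudelson's inequality applies to the columns of $R^{-1/2}\Phi$ with $m=O(N\log^2Q/K)=o(1)$. It gives $\mathbb E\|\Delta\|_R=o(1)$.

*The common modes.* By Proposition 3(b), the variables $\beta^TM_1(\xi_k)\beta$ are uniformly sub-exponential for $\beta\in\mathbb B$. Since $K/N\to\infty$, Bernstein's inequality and a net show that overwhelmingly
$$\frac1K\sum_kM_1(\xi_k)=\mathcal T(G)+o_R(1).$$
Overwhelmingly also $\max_k\xi_k^2=O(N)$. Fix such $\xi_k$.

The entries of $\mathbf c$ are positive, so $|\sigma(h_k)|_R\le C(|\xi_k|+|\Lambda z_k|)$. Rudelson's inequality now applies conditionally. There is therefore a set of $(z_k)_k$, of measure at least $\frac12$, on which $\Phi\Phi^T=\mathcal T(G)+o_R(1)$.

*An upper bound.* Overwhelmingly, $(z_k)_k$ lies within $O(\sqrt N)$ of a point of this set. Let $\Phi_0$ be the matrix at that point, and put $V=\Phi-\Phi_0$. We have $\|\Lambda\|^2=O(N/Q)$, and the rows of $\Lambda$ have bounded length. Thus
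$$\operatorname{tr}VV^T=O(N^2/KQ)=O(1),\qquad\max_i(VV^T)_{ii}=O(N/K).$$
Use $\Phi\Phi^T\preceq(1+\eta)\Phi_0\Phi_0^T+(1+1/\eta)VV^T$. With $\eta=1$ this gives $\|\Delta\|_R=O(1)$. With $\eta=1/\log Q$ it gives $\Delta\preceq o(1)R+P_0$, where $P_0=2\log Q\cdot VV^T$.

*A lower bound.* By Proposition 3(c), truncating $(\beta^T\sigma(h_k))^2$ at a large constant lowers its mean by at most $\epsilon$. Hoeffding's inequality then gives $\Pr(\beta^T\Delta\beta<-2\epsilon)\le e^{-c(\epsilon)K}$. An $\epsilon$-net and the bound $\|\Delta\|_R=O(1)$ show that overwhelmingly $\Delta\succeq-o(1)R$.

*Extracting the spike.* For some $\epsilon=o(1)$ we now have $0\preceq\Delta+\epsilon R\preceq2\epsilon R+P_0$. Douglas's lemma gives
$$(\Delta+\epsilon R)^{1/2}=\sqrt{2\epsilon}\,R^{1/2}Y_1+P_0^{1/2}Y_2 .$$
The matrix $P=P_0^{1/2}Y_2Y_2^TP_0^{1/2}$ satisfies $0\preceq P\preceq P_0$ and $\|\Delta-P\|_R=O(\sqrt\epsilon)$. It is therefore a spike.

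*The diagonal.* For $\beta\in\mathbb B$, let $Y$ be $\beta^T\sigma_2(h)$ minus its mean. Proposition 3(b) gives $\mathbb EY^2\le C$ and $|\mathbb E[Y\mid\xi]|\le C(1+\xi^2)$. Also $|\nabla_zY|\le2\|\Lambda\||\beta\circ h|$ and $|\beta|\le C$. Pisier's inequality yields $\|Y\|_{L^q}\le Cq\sqrt{N/Q}$.

Put $t_0=\sqrt{Q/N}/\log^2Q$. Splitting at $|Y|=1/t_0$ shows that $\mathbb E[Y^2e^{t_0|Y|}]\le C$, so $\mathbb Ee^{\pm t_0Y}\le e^{Ct_0^2}$. An average of $K$ copies therefore exceeds $\epsilon$ in absolute value with probability at most $2e^{-Kt_0\epsilon/2}$. Since $Kt_0/N\to\infty$, a net of $\mathbb B$ shows that overwhelmingly $|\operatorname{diag}\Delta|_R=o(1)$.

*Type (3).* Here $\Delta$ is the conditional expectation, given the $f_k$, of the matrix just treated. Jensen's inequality gives $\mathbb E\|\Delta\|_R=o(1)$.

Once the constants are fixed, the matrices satisfying the remaining conclusion form a convex set containing 0. The expected Frobenius distance to this set is at most $Cne^{-AN/2}$ for type (2), by Cauchy–Schwarz. By Jensen's inequality the same holds for type (3). Markov's inequality finishes the argument, since $A$ is arbitrary.

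*Type (4).* Here $H_\ell=\mathcal T(\widetilde G)$ with $\widetilde G=U+K^{-1}\sum_kf_kf_k^T$. For $\beta\in\mathbb B$, both $(\beta^Tf_k)^2$ and $\beta^T(f_k\circ f_k)$ are Gaussian quadratic forms of bounded variance, the second by (10). After centring they are uniformly sub-exponential.

Bernstein's inequality and a net show that overwhelmingly $\widetilde G$ is $\ell$-regular, with the same spike as $G$. Apply Proposition 3(d) to both matrices, and use $\operatorname{diag}\mathcal T(G)=\frac12\operatorname{diag}G$. ∎

## D The Cost of a Spike

Put $s=N/\sqrt Q$, so that $s^2\le K/\delta$ and $N=o(s^2)$. In this appendix $\alpha^TR\alpha=O(N)$. It follows that $|\alpha|$ and $|\alpha^T\mathbf 1|$ are $O(\sqrt N)$, and that $\|\alpha\|_*=O(s)$.

We first show that only a few directions of a weight vector help a unit to correlate with $\alpha$. The other directions act as a random bias. The proof is a weak regularity argument in the manner of Frieze and Kannan (1999).

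**Proposition 5.** *Fix $\epsilon>0$ and $m_0\ge1$. For large $Q$ there is an orthogonal projection $\Pi_\alpha$ of $\mathbb R^Q$, of bounded rank, such that for all $|w|\le m_0\sqrt Q$ and all $b$,*
$$|\alpha^T\sigma(Xw+b\mathbf 1)|\le\|\alpha\|_*|\Pi_\alpha w|+\epsilon N(1+|b|).$$

*Proof.* By homogeneity we may take $m_0=1$, after rescaling $\epsilon$. Let $\langle\cdot,\cdot\rangle$ be the inner product averaged over the $n$ inputs. By (D4), elements of $\mathcal D$ have squared norm at most 2.

Start from the residual $\alpha$. While some $\psi\in\pm\mathcal D$ has inner product above $\epsilon$ with the residual, subtract $\epsilon\psi/2$. Each step lowers the squared norm by at least $\epsilon^2/2$. We obtain a combination $\Psi$ of $O(\epsilon^{-2})$ elements. By (D4),
$$|\langle\alpha,\psi\rangle-\mathbb E\Psi\psi|\le\epsilon+o(1)\quad\text{for all }\psi\in\mathcal D,\tag{15}$$
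where the expectation is Gaussian.

Let $\Pi_\alpha$ project onto the span of the directions used in $\Psi$. Write $w=\sqrt Qu$ and $t=|u-\Pi_\alpha u|\le1$. With $\zeta$ a standard normal scalar,
$$\mathbb E[\psi_{u,b}\mid\Pi_\alpha x]=\mathbb E_\zeta\,\psi_{\Pi_\alpha u,\,b+t\zeta}+\big(\mathbb E_\zeta\,\sigma(b+t\zeta)-\sigma(b)\big).$$
The last constant lies in $[0,1]$. Since $\Psi$ depends only on $\Pi_\alpha x$, applying (15) to both sides gives
$$\big|\alpha^T\sigma(Xw+b\mathbf 1)-\mathbb E_\zeta\,\alpha^T\sigma\big(X\Pi_\alpha w+(b+t\zeta)\mathbf 1\big)\big|\le4\epsilon n.$$
The expectation is at most $\|\alpha\|_*(|\Pi_\alpha w|+|b|+1)$ in absolute value. Since $\|\alpha\|_*=o(N)$, rescaling $\epsilon$ gives the claim. ∎

**Proposition 6.** *Let $G$ be $\ell$-regular, and fix $\epsilon_0\in(0,\frac13)$. Suppose that $\sqrt{\kappa_{\ell,1}}\,\|\alpha\|_*\le(1-3\epsilon_0)\sqrt K$. Then for a layer of type (2) or (3),*
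$$\mathbb E\,e^{\alpha^T\Delta\alpha/2}\le e^{o(N)}.$$

*Proof.* By Jensen's inequality it suffices to treat type (2). Write $\kappa=\kappa_{\ell,1}\le1$. Fix $\xi$, and put
$$F(z)=\alpha^T\sigma(\xi\mathbf c+\Lambda z),\qquad\varrho=(1+|\xi|)\sqrt Q .$$
We prove two claims, each for large $Q$ and uniformly in $\xi$.

*Small displacements. For each $\epsilon>0$ there is $\eta\in(0,1)$ such that, with probability at least $\frac34$ over $z$, the function $F$ is $\epsilon s$-Lipschitz on the ball of radius $\eta\varrho$ about $z$.*

The gradient at $z$ is $\Lambda(\alpha\circ\sigma_0(h))$. By (10) and Proposition 3(b), its mean square is
$$\alpha^T(G'\circ M_0(\xi))\alpha=O(N)=o(s^2).$$

Let $z'$ lie in the ball, and let $\mathcal I$ be the set of coordinates where $\sigma_0(h)$ changes. Fix a small $\theta>0$. Each $i\in\mathcal I$ satisfies
$$|h_i|\le\theta(1+|\xi|)\qquad\text{or}\qquad|(\Lambda(z'-z))_i|\ge\theta(1+|\xi|).$$
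By Proposition 3(a), the density of $h_i$ on the first range is at most $Ce^{-c\xi^2}$. So with probability at least $\frac78$, at most $C\theta n$ coordinates are of the first kind. At most $Cn\eta^2/\theta^2$ are of the second kind. Taking $\eta=\theta^{3/2}$ gives $|\mathcal I|\le C\theta n$ for every $z'$ in the ball.

By Proposition 3(a) and (D2), the squared change in the gradient is at most
$$|\alpha|^2\big(\|X_{\mathcal I}\|^2+o(N/Q)\big)\le(C\sqrt\theta+o(1))s^2.$$
Choosing $\theta$ small proves the claim.

*Large displacements. For each $\epsilon'>0$, with probability at least $\frac34$ over $z$, every $z'$ satisfies*
$$|F(z')|\le(\sqrt\kappa\,\|\alpha\|_*+\epsilon's)\,|z'-z|+\epsilon's\varrho.\tag{16}$$

Note that $s\varrho=N(1+|\xi|)$. We make three replacements inside $F(z')$.

1. By Proposition 3(a) and Douglas's lemma, $\Lambda=\sqrt\kappa XY_1+\Lambda_2$, with $\|Y_1\|\le1$ and $\|\Lambda_2\|=o(\sqrt{N/Q})$. Replace $\Lambda(z'-z)$ by $Xm$, where $m=\sqrt\kappa Y_1(z'-z)$. The error is $o(s)|z'-z|$.
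2. Replace $\xi\mathbf c$ by $b\mathbf 1$, where $b=\xi\sqrt{2\rho_\ell}$. The error is $o(N)|\xi|$.
3. Let $\Xi=\kappa_{\ell,2}(T^{\circ2}-U/Q)+\sum_{j\ge3}\kappa_{\ell,j}T^{\circ j}$. By (12), $G'-\kappa T-\Xi$ has nuclear norm $o(N)$. The Powers–Størmer inequality lets us couple $\Lambda z$ to $\sqrt\kappa Xw+h^\perp$ with mean squared distance $o(N)$, where $w\sim\mathcal N(0,I_Q)$ and $h^\perp\sim\mathcal N(0,\Xi)$ are independent. Making this replacement costs $o(N)$ in probability.

It remains to bound $F_0(m)=\alpha^T\sigma(X(\sqrt\kappa w+m)+b\mathbf 1+h^\perp)$. With probability at least $0.9$ we have $|\sqrt\kappa Xw+h^\perp|\le C\sqrt N$ and $|w|\le2\sqrt Q$. Let $m_0=m_0(\epsilon')$ be large.

If $|m|\ge m_0\sqrt Q$, deleting $\sqrt\kappa Xw+h^\perp$ costs at most $CN\le\epsilon's|m|/2$. What is left is at most $\|\alpha\|_*(|m|+|b|)$ in absolute value, which gives (16).

If $|m|\le m_0\sqrt Q$, then $w'=\sqrt\kappa w+m$ lies in the ball of radius $(m_0+2)\sqrt Q$. For fixed $w'$, the variable $\alpha^T\sigma(Xw'+b\mathbf 1+h^\perp)$ is sub-Gaussian about its mean. By (D3), its variance proxy is $|\alpha|^2\|\Xi\|=o(N^2/Q)$. It is $O(s)$-Lipschitz in $w'$, so nets of size $e^{O(Q)}$ show that, with probability tending to one, it is within $o(N)$ of its mean throughout the ball.

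The diagonal of $\Xi$ is constant, so this mean equals
$$\mathbb E_\zeta\,\alpha^T\sigma\big(Xw'+(b+\Xi_{11}^{1/2}\zeta)\mathbf 1\big).$$
Proposition 5 bounds its absolute value by $\|\alpha\|_*(|m|+|\Pi_\alpha w|)+\epsilon's\varrho/2$. Finally $|\Pi_\alpha w|$ is bounded in probability and $\|\alpha\|_*=o(N)$. This proves (16).

*Combining the claims.* Fix a small $\epsilon$ and take the corresponding $\eta$. Then fix $\epsilon'$ so that $\epsilon's\le\epsilon_0\eta\sqrt K/4$. Both claims hold on a set of measure at least $\frac12$. Let $d(z)$ be the distance to this set, and put $d_0=\epsilon_0\eta\varrho/4$. By (16), for all $z$ and $z'$,
$$|F(z')|/\sqrt K\le(1-2\epsilon_0)|z'-z|+d(z)+d_0 .$$

Consider $\Omega(z)=\sup_{z'}\{F(z')^2/K-|z'-z|^2\}$. Suppose $d(z)\le d_0$. Points with $|z'-z|\ge\eta\varrho/2$ give a negative value. The other points satisfy $|F(z')|\le|F(z)|+\epsilon s|z'-z|$. Hence
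$$\Omega(z)\le\frac{F(z)^2}{K-\epsilon^2s^2}.$$
If $d(z)>d_0$, then $\Omega(z)\le Cd(z)^2$. By isoperimetry this case contributes at most $e^{-cQ}$ to $\mathbb E\Omega$.

The dual transport inequality now gives
$$\log\mathbb E\big[e^{F^2/2K}\mid\xi\big]\le(1+C\epsilon^2)\frac{\alpha^TM_1(\xi)\alpha}{2K}+e^{-cQ}.$$
The first term on the right lies between 0 and $C(N/K)(1+\xi^2)$. Averaging over $\xi$ and multiplying over the $K$ independent units, we get
$$\log\mathbb E\,e^{\alpha^TH_\ell\alpha/2}\le\tfrac12(1+C\epsilon^2)\,\alpha^T\mathcal T(G)\alpha+O(N^2/K)+Ke^{-cQ}.$$
The last two terms are $o(N)$. Since $\alpha^T\mathcal T(G)\alpha=O(N)$ and $\epsilon$ is arbitrary, the proposition follows. ∎

## E From One Layer to Many

*Proof of Proposition 1.* Put $G_\ell=U+H_{\ell-1}$ and $\Delta_\ell=H_\ell-\mathcal T(G_\ell)$. The matrix $G_1=\bar G_1$ is 1-regular, and $\Delta_1=0$ for the two deep GPs.

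Suppose $G_\ell$ is $\ell$-regular. Let $\mathcal E_\ell$ be the event of Proposition 4, with conditional failure probability at most $e^{-2AN}$. On it, Proposition 3(d) gives
$$G_{\ell+1}-\bar G_{\ell+1}=\chi_\ell(G_\ell-\bar G_\ell)+\Delta_\ell+o_R(1).$$
A sum of two spikes is a spike, and $\operatorname{diag}G_{\ell+1}=\mathbf 1+\frac12\operatorname{diag}G_\ell+\operatorname{diag}\Delta_\ell$ is flat at 2. So $G_{\ell+1}$ is $(\ell+1)$-regular. On $\mathcal E=\bigcap_\ell\mathcal E_\ell$,
$$S=\sum_{\ell=1}^L\gamma_\ell\Delta_\ell+o_R(1),\qquad\gamma_\ell=\prod_{j=\ell+1}^L\chi_j.\tag{17}$$
This proves (a). For the isotropic deep GP it gives $S=o_R(1)$, and (b) and (c) follow at once.

For the other two models, let $\ell_0$ be the first random layer: $\ell_0=1$ for the network and $\ell_0=2$ for the additive deep GP. The $\chi_\ell$ increase, so for $\ell\ge\ell_0$,
$$\kappa_{\ell,1}\gamma_\ell=\frac{\chi_1\cdots\chi_L}{\chi_\ell}\le p,\qquad\text{with equality at }\ell=\ell_0.\tag{18}$$

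(b) Replace $\alpha$ by $(1-3\epsilon_0)\alpha$. On $\mathcal E$ this changes the exponent by $O(\epsilon_0N)$. Insert (17) and integrate out the layers from last to first. When integrating out layer $\ell$, keep the indicators of the earlier events, which make $G_\ell$ regular. By (18), Proposition 6 applies to $\sqrt{\gamma_\ell}\,(1-3\epsilon_0)\alpha$, so each layer contributes a factor of at most $e^{o(N)}$. Now let $\epsilon_0\to0$.

(c) Write $\kappa=\kappa_{\ell_0,1}$ and $t^2=\kappa D/M$. For $j\le M$, shift the pre-activation $h_j$ in layer $\ell_0$ by $t(Xw_j+b_j\mathbf 1)$, where $\omega_j=(w_j,b_j)$.

For the network, $h_j$ has covariance $U+T$ and $\kappa=1$. For the additive deep GP we shift $f_j$, whose covariance is
$$H_1\succeq2\vartheta(\tfrac12)U+\tfrac13T\succeq\kappa(U+T).$$
In both cases the total squared Cameron–Martin norm of the shift is at most $Mt^2/\kappa=D$.

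The shifted activation is $t\phi_{\omega_j}$ plus a vector of length at most $|h_j|$. Moreover,
$$\frac{t^2}K\sum_{j\le M}|\phi_{\omega_j}|_R^2=O\Big(\frac{N^2}{KQ}\Big)=O(1),\qquad\frac1K\sum_{j\le M}\mathbb E|h_j|^2=o(1).$$
Proposition 4 and Cauchy–Schwarz therefore show that, under the shifted law, with probability tending to one,
$$\Delta_{\ell_0}=\frac{t^2}K\sum_{j\le M}\phi_{\omega_j}\phi_{\omega_j}^T+o_R(1).$$

Under that law, the log likelihood ratio to the prior is normal with mean at most $D/2$ and variance at most $D$. So this event has prior probability at least $e^{-D/2-o(N)}$. Intersecting with $\mathcal E_{\ell_0}$ preserves the bound, because $D\le AN$.

By Proposition 4, with conditional probability tending to one, every later layer satisfies both $\mathcal E_\ell$ and $\Delta_\ell=o_R(1)$. Finally use (17) and $\gamma_{\ell_0}t^2=pD/M$. ∎

## F The Learning Curve

*Proof of Corollary 1.* Write $\sigma(\zeta)=l+q$, with $l=\zeta/2+1/\sqrt{2\pi}$ and $q=|\zeta|/2-1/\sqrt{2\pi}$. For Gaussian inputs, $q$ is orthogonal to all affine functions, and $\mathbb Eq^2=c_q:=(1-2/\pi)/4$.

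The function $b\mapsto\mathbb E\,q\,\sigma(\zeta+b)$ is even and vanishes at infinity. For $b>0$ its derivative is $-\mathbb E[q\,1_{\zeta>b}]\le0$. It therefore lies in $[0,c_q]$. Conditioning on the directions orthogonal to $u_0$ gives $\sup_{\psi\in\mathcal D}|\mathbb Eq\psi|=c_q$.

We use Proposition 3 of Ghorbani et al. (2021): if $n=O(Q^{j-\delta})$, the matrix of the degree-$j$ Gegenbauer polynomial, normalised to have unit diagonal, tends to $I$ in operator norm, in probability. Apply this for $j=2,3$, and use $n\iota^4\to0$ for higher powers. In operator norm,
$$R=R_0+(\nu-\tau^{-1})I+o(1),\qquad R_0=(k(0)+o(1))U+(k'(0)+o(1))T .$$
By (D4), the non-zero eigenvalues of the training block of $R_0$ diverge. So $\nu\Sigma^{-1}$ is within $o(1)$ of the projection orthogonal to affine functions.

Put $\theta=(1-N_c/N)_+$ and $g_0=\theta\sigma(\zeta)$, so that $\|g_0\|_1=\theta\sqrt Q$. On the training set, $\alpha_0=\Sigma^{-1}(y-g_0)$ is within $o(\sqrt N)$ of $(1-\theta)q/\nu$. Also $|\alpha_0^T\mathbf 1|=O(\sqrt N)$. By (D4),
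$$\|\alpha_0\|_*\le\big((1-\theta)c_q/\nu+o(1)\big)N/\sqrt Q,\qquad\alpha_0^Tg_0=N\theta(1-\theta)c_q/\nu+o(N).$$

For $p>0$, the definition of $N_c$ turns these into
$$\|\alpha_0\|_*\le(1+o(1))\sqrt{K/p},\qquad\alpha_0^Tg_0=\sqrt{K/p}\,\|g_0\|_1+o(N).$$
Convexity of the quadratic term then gives $J(g_0)\le J^*+o(N)$. As in section 3.2, $K$ copies of the single unit of $g_0$ form a near-minimiser of (1). So Theorem 1 applies with $g=g_0$. For $p=0$ this is immediate, since $g_0=0$.

On the test set, $\mu$ is within $o(\sqrt N)$ of $g_0+R_0\alpha_0$. The function $R_0\alpha_0$ is affine. On the training set it is within $o(\sqrt N)$ of $y-g_0-\nu\alpha_0$, and hence of $(1-\theta)l$. By (D4), affine functions have comparable norms on the two sets. Therefore $\mu$ is within $o(\sqrt N)$ of $l+\theta q$ on the test set.

Exchangeability of the test inputs gives convergence in probability at a single input. Part (ii) of Theorem 1 transfers it to the posterior mean. ∎
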